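\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vw}{\mathsf{w}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vm}{\mathsf{m}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\ve}{\mathsf{e}}

\title{Minimax estimation in a percolation model with colouring and dependent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertices of $\mathbb{Z}^d$, $d\ge2$, or of the triangular lattice are seeded with colours independently, and each colour fills the open cluster of its seed. The colours are observed in a cube of $n$ vertices. Beck and M\'elyk\'uti proposed this model, with independent edges, for cross-contamination in digital PCR. We let the edges have any law that is independent of the seeding and has mean cluster size at most a fixed $\chi>1$.

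We determine the minimax rate for estimating a seeding probability that ranges over a compact interval in $(0,1)$. It is $(\log n)^{-1/d}$ with one colour and $n^{-1/2}$ with two or more. We also prove that with one colour, the fraction of non-isolated vertices is not identifiable, even if the seeding probability is known and the whole lattice is observed. Both one-colour obstructions occur among stationary laws with bounded clusters, in every weak neighbourhood of every stationary edge law with finite mean cluster size. The proofs show that perturbing the edges can exactly imitate a transport of seeding along any small flow, and then hide this transport on all scales.
\end{abstract}

\section{Bond percolation with colouring and dependent edges}\label{s:intro}

Let $L$ be the nearest-neighbour lattice $\mathbb{Z}^d$ with $d\ge2$, or the triangular lattice, regarded as $\mathbb{Z}^2$ with one family of diagonals added. An \emph{edge law} is any probability measure $Q$ on configurations of open and closed edges. We write $C(i)$ for the open cluster of a vertex $i$. For $S\subset L$, we write $C(S)$ for the union of the clusters that meet $S$, and $\Delta S$ for the exterior vertex boundary. The \emph{mean cluster size} is
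\[\chi(Q):=\sup_{i\in L}\E_Q|C(i)|.\]

There are $n_c$ colours. Each vertex receives a seed of colour $\ell$ with probability $\lambda^\ell$, independently over vertices and colours, and independently of the edges. Set $Y_i^\ell=1$ if $C(i)$ contains a seed of colour $\ell$, and $Y_i^\ell=0$ otherwise. The data are the $Y_i^\ell$ for $i$ in a cube $I\subset L$ with $n$ vertices. We abbreviate $\lambda=\lambda^1$ and $q=1-\lambda$. When $n_c=1$, we call coloured vertices \emph{black} and the others \emph{white}.

Beck and M\'elyk\'uti~\cite{BM} introduced this model with subcritical Bernoulli percolation as~$Q$. Assuming identifiability, they proved that a simulated moments estimator is strongly consistent. They also noted that their theory provides no confidence intervals, and that the physical causes of contamination are likely to make the edges correlated.

We ask what can be learnt when no parametric model for the edges is trusted. We keep only a bound on the mean cluster size, the property behind the correlation estimates of~\cite{BM}. Two quantities retain their meaning. One is $\lambda$, which determines the concentration that the experiment measures. The other is, for stationary $Q$, the fraction of vertices that are not insulated from their neighbours,
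\[\iota(Q):=Q(|C(0)|\ge2).\]
The results are stated in Section~\ref{s:main}. The argument has four parts.

First, a set $S$ is free of colour~1 with conditional probability $q^{|C(S)|}$ given the edges. This yields the estimators of Section~\ref{s:upper}. With one colour, we use cubes $S$ of volume of order $\log n$ and incur a boundary error. A second colour reveals sets with $C(S)=S$, which removes this error.

Second, on suitable finite graphs, the probability that all vertices are white is the only linear constraint that the model places on the law of one colour (Section~\ref{s:span}).

Third, this freedom allows us to move seeding along any small flow by changing only the edge law (Section~\ref{s:flow}).

Fourth, we construct random flows in a cube of side $R$ that conceal a change of order $1/R$ in the seeding probability, up to an error $\mathrm{e}^{-cR^d}$ (Section~\ref{s:hide}). It is important that this exponent is of volume order, although the flows have only surface-order capacity.

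Section~\ref{s:pcr} returns to digital PCR, and Section~\ref{s:disc} discusses related work.

\section{Minimax rates and identifiability}\label{s:main}

Fix $0<\lambda_-<\lambda_+<1$, $1<\chi<\infty$ and $0<\alpha<1/2$. Let $\rho_n$ be the infimum of all $\rho$ for which some estimator $\hat\lambda$ satisfies
\[\P\big(|\hat\lambda-\lambda|>\rho\big)\le\alpha\qquad\text{whenever }\lambda^1,\dots,\lambda^{n_c}\in[\lambda_-,\lambda_+]\text{ and }\chi(Q)\le\chi.\]
Thus $2\rho_n$ is the optimal length of a fixed-length confidence interval that is valid over the whole class.

\begin{thm}\label{th:rate}
As $n\to\infty$,
\[\rho_n\asymp\begin{cases}(\log n)^{-1/d}&\text{if }n_c=1,\\ n^{-1/2}&\text{if }n_c\ge2,\end{cases}\]
with constants that depend only on $L,\lambda_\pm,\chi$ and $\alpha$.
\end{thm}

The difficulty with one colour is present near every stationary edge law in the interior of the class.

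\begin{thm}\label{th:local}
Let $n_c=1$ and $\lambda\in(0,1)$. Let $Q_*$ be a stationary edge law with $\chi(Q_*)<\chi$, and let $\mathcal U$ be a neighbourhood of $Q_*$ in the weak topology. There are $K<\infty$ and $c>0$ such that the following holds for the set $\mathcal Q$ of stationary $Q\in\mathcal U$ that have $\chi(Q)\le\chi$ and almost surely no cluster with more than $K$ vertices.
\begin{enumerate}
\item[(a)] For all large $n$, there are $Q,Q'\in\mathcal Q$ and $\lambda'$ with
\[c(\log n)^{-1/d}\le\lambda-\lambda'\le c^{-1}(\log n)^{-1/d}\]
such that the laws of $(Y_i)_{i\in I}$ under $(\lambda,Q)$ and $(\lambda',Q')$ are at total variation distance at most $1/n$.
\item[(b)] There are $Q,Q'\in\mathcal Q$ with $\iota(Q)\ne\iota(Q')$ such that $(Y_i)_{i\in L}$ has the same law under $(\lambda,Q)$ and $(\lambda,Q')$.
\end{enumerate}
\end{thm}

We reduce Theorem~\ref{th:local} to two propositions. By shrinking $\mathcal U$, we may assume that it is closed, so that $\mathcal Q$ is compact.

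A \emph{flow} on a cube $\Lambda\subset\mathbb{Z}^d$ is an antisymmetric function $\phi$ on ordered pairs of nearest neighbours in $\Lambda$. Its divergence is $\dv\phi(x)=\sum_{x'}\phi(x,x')$. Suppose that $a\in(0,1)$ and $\varepsilon>0$ satisfy $a\mathrm{e}^\varepsilon\le1$. A \emph{field} is a map $\psi:\Lambda\to[-\varepsilon,\varepsilon]$. We let $B_\psi$ be the product law on colourings of $\Lambda$ in which $x$ is white with probability $a\mathrm{e}^{\psi_x}$.

\begin{prop}\label{p:flow}
In the setting of Theorem~\ref{th:local}, there are an integer $N$, numbers $a,\varepsilon$ as above and $c_0>0$ with the following property, where $K=2N^d$. Let $\Lambda$ be a cube of any side $R$, and let $V\subset L$ be a cube of side $NR$. For every field $\psi=\delta+\dv\phi$ with $\delta$ constant and $\|\phi\|_\infty\le\varepsilon$, there is an edge law $Q_\psi$ on the finite graph $V$ such that:
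\begin{enumerate}
\item[(i)] under $Q_\psi$ and seeding probability $1-q\mathrm{e}^{\delta/N^d}$, the law of the colouring of $V$ is the image of $B_\psi$ under a Markov kernel that does not depend on $\psi$;
\item[(ii)] if $\delta=0$, the expected number of isolated vertices is $c_1+c_0\sum_{x\in\Lambda}\mathrm{e}^{-\psi_x}$, where $c_1$ does not depend on $\psi$;
\item[(iii)] if $L$ is tiled with independent copies of any mixture of the $Q_\psi$, with closed edges between tiles and a uniformly random shift, then the resulting law belongs to $\mathcal Q$.
\end{enumerate}
\end{prop}

Write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure. A \emph{scheme} of side $r$, \emph{range} $W$, \emph{cost} $\kappa$, \emph{secrecy} $m\ge0$ and \emph{bias} $\theta>0$ assigns, to each integer $|\Psi|\le W$ and each sign $\beta=\pm1$, a random field $\psi$ on a cube of side $r$, subject to three conditions.
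\begin{enumerate}
\item[(S1)] Almost surely, $\psi=\Psi/r^d+\dv\phi$ for a flow with $\|\phi\|_\infty\le\kappa$.
\item[(S2)] $\E B_\psi=P+\mathrm{e}^\Psi P_\beta$ for three fixed signed measures $P,P_+,P_-$ with $\|P_\pm\|\le\mathrm{e}^{-m}$.
\item[(S3)] $r^{-d}\,\E\sum_x\mathrm{e}^{-\psi_x}=c_2+\beta\theta$, where $c_2$ does not depend on $(\Psi,\beta)$.
\end{enumerate}

\begin{prop}\label{p:hide}
For any $a,\varepsilon$ as above, there are an integer $r_0$ and $\theta>0$ such that for every sufficiently large power $s$ of~$4$, there is a scheme of side $r_0s$, range $s^{d-1}$, cost $\varepsilon$, secrecy $s^d$ and bias at least~$\theta$.
\end{prop}

\begin{proof}[Proof (Theorem~\ref{th:local})]
Take a scheme from Proposition~\ref{p:hide}. For each $(\Psi,\beta)$, average $Q_\psi$ over the random field and tile the lattice as in Proposition~\ref{p:flow}(iii). This gives $Q_{\Psi,\beta}\in\mathcal Q$. We pair it with the seeding probability $1-q\exp(\Psi/(Nr_0s)^d)$.

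For (a), let $s$ be the smallest power of $4$ with $s^d\ge4\log n$. Take $\beta=1$ and compare $\Psi=0$ with $\Psi=s^{d-1}$. The seeding probabilities are $\lambda$ and $\lambda'$, with $\lambda-\lambda'\asymp1/s$. By (S2) and Proposition~\ref{p:flow}(i), the colourings of one tile are at total variation distance at most $\exp(s^{d-1}-s^d)\le n^{-2}$. For any shift, $I$ meets at most $n$ tiles, which gives the claim.

For (b), take $\Psi=0$ and compare the two signs. On any $n$ vertices, the colourings are at distance at most $n\exp(-s^d)$. By (S3) and Proposition~\ref{p:flow}(ii),
\[\iota(Q_{0,-})-\iota(Q_{0,+})\ge2c_0\theta/N^d.\]
Let $s\to\infty$ along a subsequence on which both edge laws converge in $\mathcal Q$. Clusters have size at most $K$, so $\iota$ and the finite-dimensional laws of $Y$ are continuous on $\mathcal Q$. The two limits are as required.
\end{proof}

\section{Estimators for arbitrary edge laws}\label{s:upper}

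\begin{proof}[Proof (Theorem~\ref{th:rate})]
\emph{Lower bounds.} If all edges are closed, colour~1 is a Bernoulli sample of size $n$ and the other colours are independent of it. Hence $\rho_n\ge cn^{-1/2}$ for every $n_c$. For $n_c=1$, apply Theorem~\ref{th:local}(a) with $\lambda\in(\lambda_-,\lambda_+)$ and with all edges closed under $Q_*$. An estimator with $\rho<(\lambda-\lambda')/2$ would give a test between the two laws whose error probabilities sum to at most $2\alpha$. This is impossible once $2\alpha<1-1/n$.

\emph{Upper bound for one colour.} Let $R$ be the largest integer with $(1-\lambda_+)^{2R^d}\ge n^{-1/4}$, so that $R\asymp(\log n)^{1/d}$. Choose $k\ge n/(2R)^d$ disjoint cubes $I_1,\dots,I_k\subset I$ of side $R$. Let $\hat p$ be the fraction of them that are entirely white, and put
\[\hat\lambda:=1-\hat p^{\,1/R^d}.\]
Given the edges, $\hat p$ has mean $\bar p=k^{-1}\sum_tq^{|C(I_t)|}$. By Jensen's inequality,
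\[q^{R^d+X}\le\bar p\le q^{R^d},\qquad\text{where }X:=\frac1k\sum_t|C(I_t)\setminus I_t|.\]
Since $C(I_t)\setminus I_t\subset C(\Delta I_t)$, we have $\E X=\mathcal O(R^{d-1})$. Given the edges, the colours in $I_t$ are independent of those in every cube that misses $C(I_t)$. Therefore
\[\E(\hat p-\bar p)^2\le k^{-2}\sum_t\E|C(I_t)|=\mathcal O(R^{2d}/n).\]
By Markov's inequality, with probability at least $1-\alpha$, both $X=\mathcal O(R^{d-1})$ and $|\hat p-\bar p|=\mathcal O(R^dn^{-1/2})$. On this event, $\bar p\ge n^{-1/4}$ for large $n$, and so $\log\hat p=R^d\log q+\mathcal O(R^{d-1})$. Hence $|\hat\lambda-\lambda|=\mathcal O(1/R)$.

\emph{Upper bound for two colours.} A \emph{hole} is a connected component $A$ of the set of vertices without colour~2, such that $A\cup\Delta A\subset I$. Holes are observable, and each is a union of clusters. Let $k_s$ be the number of holes of size $s$, and let $m_s$ be the number of these that are free of colour~1. Given the edges and the seeds of colour~2,
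\begin{equation}\label{e:binom}
m_s\sim\mathrm{Binomial}(k_s,q^s).
\end{equation}

Put $s_0=\lceil6\chi/\alpha\rceil$. With probability at least $1-\alpha/3$, we have $\sum_{i\in I}|C(i)|\le3\chi n/\alpha$. Then at least half of the vertices of $I$ lie in clusters of size at most $s_0$. For large $n$, at least $n/(3s_0)$ such clusters $A$ satisfy $A\cup\Delta A\subset I$.

Such a cluster is a hole if it has no seed of colour~2 while every vertex of $\Delta A$ has one. Given the edges, these events have probabilities bounded away from zero, and each is independent of all but a bounded number of the others. By Chebyshev's inequality, $\max_{s\le s_0}k_s\ge cn$ with conditional probability $1-\mathcal O(1/n)$. Choose a maximising $s$ and put $\hat\lambda:=1-(m_s/k_s)^{1/s}$. By~\eqref{e:binom}, its error is $\mathcal O(n^{-1/2})$ outside a further event of probability $\alpha/3$.
\end{proof}

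\section{The linear span of the colour laws}\label{s:span}

In Sections~\ref{s:span}--\ref{s:hide}, there is one colour. Let $G$ be a finite graph with \emph{weights} $q_v\in(0,1)$, the probabilities that the vertices are not seeded. Write $q_A=\prod_{v\in A}q_v$. A partition $\Pi$ of $G$ into connected blocks gives a law $P_\Pi$ on colourings: independently, each block $A$ is white with probability $q_A$ and black otherwise.

Call a function $f$ of the colouring \emph{null} if it has mean zero under every $P_\Pi$. One example is $\mathbf 1_{\mathrm{white}}-q_G$, where $\mathbf 1_{\mathrm{white}}$ indicates that all vertices are white. Call $G$ \emph{full} if every null function is a multiple of this one. Adding edges preserves fullness.

The \emph{fan} consists of a path $1,\dots,5$, called the \emph{rim}, and a \emph{hub} adjacent to all five rim vertices.

\begin{lem}\label{l:fan}
For each $q\in(0,1)$ there is $p_0>0$ such that the fan is full when the rim vertices have weight $q$ and the hub has weight $p\in(0,p_0)$.
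\end{lem}

\begin{proof}
Let $\vw,\vb$ be the point masses at white and black, and let $\vm=q\vw+\lambda\vb$. We write $v^J$ for the tensor power of $v$ over the positions in $J$. A block $J$ of the rim has law $\vm_J=(q\vw)^J+(1-q^{|J|})\vb^J$.

A partition $\Pi$ joins a subset $A$ of the rim to the hub and splits the rest into intervals $J$. Put $t_\Pi(v)=v^A\otimes\bigotimes_J\vm_J$. With the hub in the first position,
\[P_\Pi=\vb\otimes t_\Pi(\vb)+p\,\vw\otimes t_\Pi(q\vw)-p\,\vb\otimes t_\Pi(q\vb).\]
View $f$ as a linear form on measures, and set $g=f(\vb\otimes\cdot)$ and $g'=-pf(\vw\otimes\cdot)$. Then $f$ is null if and only if
\begin{equation}\label{e:fan}
g(t_\Pi(\vb))-g'(t_\Pi(q\vw))=p\,g(t_\Pi(q\vb))\qquad\text{for all }\Pi.
\end{equation}

We first examine this linear system at $p=0$. Define a linear map $\Theta$ by $\Theta\vm=\vm$ and $\Theta(q\vw)=\vb$, and let it act on each tensor factor. The partitions whose intervals are singletons give $g'=g\circ\Theta$. Those with one longer interval $J$ then give $g((\vm_J-\Theta\vm_J)\otimes y)=0$ for every tensor $y$ on the other positions.

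Use the basis $\vs=\Theta\vb=q(\vw-\vb)/\lambda$ and $\ve=q\vw-\vs$, in which $q\vb=\ve+q\vs$. Then
\[\vm_J-\Theta\vm_J=(\ve+\vs)^J-(\ve+q\vs)^J-(1-q^{|J|})\vs^J.\]
With $g_T=g(\vs^T\otimes\ve^{T^c})$, we obtain
\[\sum_{\emptyset\ne T\subsetneq J}(1-q^{|T|})\,g_{T\cup U}=0\qquad\text{for all intervals $J$ and all }U\subset J^c.\]
The intervals of length two give $g_T=(-1)^{\sum_{i\in T}i}\,c_{|T|}$ for some $c_0,\dots,c_5$. The intervals $\{1,2,3\}$ and $\{2,3,4\}$ with $U=\emptyset$ give $\mp\lambda c_1-(1-q^2)c_2=0$, so $c_1=c_2=0$. Taking $J=\{1,2,3\}$ with $U=\{4\}$, and then with $U=\{4,5\}$, gives $c_3=c_4=0$.

Thus $g$ determines $g'$, and $g$ lies in the two-dimensional space in which only $c_0$ and $c_5$ may be nonzero. This space contains the product form $\tau$ given on each factor by $\tau(\vs)=1$ and $\tau(\ve)=0$. Note that $\tau(\vb)=\tau(q\vw)=1$ and $\tau(\vm)=1+\lambda$.

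Next we find an equation that excludes $\tau$. For $k\in\{2,3\}$ and $J=\{1,\dots,k\}$, put
\begin{align*}
t_1(v)&=\vm_J-(\vm-\lambda v)^J-(1-q^k)v^J,\\
t_2(v)&=\vm_{\{4,5\}}-v^{\{4,5\}}-(1-q^2)\lambda^{-2}(\vm-v)^{\{4,5\}}.
\end{align*}
Let $t=t_1\otimes t_2$, with a factor $\vm$ in position~3 if $k=2$. This is a linear combination of the $t_\Pi$, and $t_1(\vb)=t_2(q\vw)=0$. For $p\ne0$, the system~\eqref{e:fan} therefore implies
\begin{equation}\label{e:extra}
g(t(q\vb))=0.
\end{equation}
On the other hand,
\[\tau(t_1(q\vb))=1+(1-q^k)^2-(1+\lambda^2)^k,\qquad\tau(t_2(q\vb))=-2(1-q^2).\]
The first expression is $2\lambda^2(q-\lambda)$ for $k=2$, and it is $-3/16$ for $k=3$, $q=1/2$. We can thus choose $k$ so that $\tau$ violates~\eqref{e:extra}.

At $p=0$, the solutions of \eqref{e:fan} and~\eqref{e:extra} together now form a space of dimension at most one. Rank is lower semicontinuous, so the same holds for small $p>0$, where \eqref{e:extra} is redundant.
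\end{proof}

\begin{lem}\label{l:grow}
Let $G$ be full, with at least three vertices, and let $x\ne y$ be vertices of $G$. In each of the following cases, the enlarged graph is full for any weights of the new vertices.
\begin{enumerate}
\item[(a)] $G$ stays full when $q_x$ is decreased, and we add a vertex $z$ adjacent to $x$ and $y$.
\item[(b)] $G$ stays full when either or both of $q_x,q_y$ are decreased, and we add vertices $z,z'$ so that $x,z,z',y$ is a path.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f$ be null on the enlarged graph, and let $Y$ denote the colouring of $G$. Fix a rule that assigns each new vertex to the block of $x$, to the block of $y$, or to a block of new vertices, keeping blocks connected. The rule extends every partition of $G$. The conditional mean of $f$ given $Y$ does not depend on that partition, and it is null for $G$ with the weights of $x,y$ decreased accordingly.

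(a) Join $z$ to $x$. After subtracting a multiple of the known null function from $f$, we may assume that $f=0$ whenever $Y_z=Y_x$. Now leave $z$ isolated. This shows that for some constant $c$,
\[f=c\,\mathbf 1\{Y_z\ne Y_x\}\,\frac{\mathbf 1_{\mathrm{white}}(Y)-q_G}{\vm_z(Y_z)},\]
where $\vm_z$ is the colour law of the isolated vertex $z$. Consider the partition whose only nontrivial block is $\{y,z\}$. The event $Y_z\ne Y_x$ has positive probability, and on it $Y$ is not all white. Since $f$ has mean zero, $c=0$.

(b) For every rule, the conditional mean is constant over the $Y$ that are not all white. If that constant is zero, then the conditional mean vanishes for all $Y$.

Four rules do not involve $y$. Their conditional laws for $(Y_z,Y_{z'})$ are $\vm_z\otimes\vm_{z'}$, $\delta_{Y_x}\otimes\vm_{z'}$, the law of the block $\{z,z'\}$, and $\delta_{Y_x}\otimes\delta_{Y_x}$. They form a basis: the first two span the measures with second factor $\vm_{z'}$, and the last two span those supported on the diagonal.

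Consequently, for $Y$ not all white, $f(Y,\cdot)$ depends only on $Y_x$. By symmetry, it depends only on $Y_y$. All four values of $(Y_x,Y_y)$ occur among these $Y$, so it does not depend on $Y$ at all. The rule that joins $z$ to $x$ and $z'$ to $y$ shows that this common function is constant. Subtract a multiple of the known null function to make the constant zero. All the conditional means now vanish identically, and the basis above gives $f=0$.
\end{proof}

We now define the graphs that are needed. Fix $M\ge7$ with $q^M<p_0$. Tile $L$ with translates of the cube $\{1,\dots,N\}^d$, where $N$ is large compared with $M$. In this cube, the hub is $\{1,\dots,M\}\times\{1\}^{d-1}$ and the rim is $\{(i,2,1,\dots,1):1\le i\le5\}$.

Near the centre of each of the $d$ faces on which a coordinate equals $N$, choose four consecutive sites and split them into two pairs of adjacent sites. These pairs are called \emph{ports}. Thus two ports lie at each interface between neighbouring cubes. The \emph{core} of a cube is the cube without its ports. A \emph{cell} is a core together with any subset of the $4d$ ports at its interfaces.

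The edges inside hubs and ports will always be open. We contract these sets to single vertices, of weights $q^M$ and $q^2$ respectively. All other vertices have weight $q$.

\begin{lem}\label{l:cell}
Every cell is full.
\end{lem}

\begin{proof}
We build the cell from the fan, using only edges of $\mathbb{Z}^d$. We maintain fullness for all weights in which the rim has weight $q$ and the hub has weight below $p_0$. By Lemma~\ref{l:grow}, step (a) is then available if $x$ is not on the rim, and step (b) is available if neither $x$ nor $y$ is.

First add $(i,2,1,\dots,1)$ for $i=6,\dots,M$ by (a), with the hub as $x$. Next, suppose that $F$ is a connected set of new sites, that its translate $F-e$ by a unit vector is already present, and that $F-e$ contains two adjacent sites outside the hub and rim. Add the corresponding two sites of $F$ by (b). Then add the rest of $F$ one site $z$ at a time by (a), with $x$ an earlier neighbour in $F$ and $y$ the vertex containing $z-e$.

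In this way, grow the box layer by layer to $\{1,\dots,N-1\}^d$, beginning with the second coordinate. Add the last $d$ faces in turn, without their ports; for $d=2$, each is added as two segments. Finally, each port is adjacent to two distinct core vertices off the rim, so it can be added by~(a).
\end{proof}

\section{Transport of seeding by the edges}\label{s:flow}

We prove Proposition~\ref{p:flow}. The cube $V$ consists of cubes of side $N$, indexed by $x\in\Lambda$. An \emph{allocation} $\sigma$ gives each port between two of these cubes to one of the two. Ports on the outer boundary of $V$ stay with their own cube. Every allocation divides $V$ into cells.

For a cell $D$ and a small $\eta>0$, let $\nu_D$ be the following law on its edges. Edges inside the hub and ports are open. The others are drawn jointly from the marginal of $Q_*$ with probability $1-\eta$, and uniformly with probability $\eta$. The \emph{reference law} on $V$ chooses $\sigma$ uniformly, samples the cells independently from the $\nu_D$, and closes all edges between cells.

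Let $S$ be a set of contracted vertices. We write $|S|$ for its number of lattice sites and $u_v=\mathbf 1\{v\in S\}$. Mark a central site $o_x$ at the same position in each cube, and abbreviate $u_x=u_{o_x}$. By inclusion--exclusion, a signed measure on colourings corresponds linearly and bijectively to its \emph{avoidance function}, which gives the mass of the event that $S$ is white.

For an edge configuration $\omega$, the avoidance function is $q^{|S|}h_\omega(S)$, where
\[h_\omega(S):=q^{|C(S)|-|S|}.\]
Call a function of $u$ \emph{balanced} if it takes equal values at $u\equiv0$ and $u\equiv1$. Each $h_\omega$ is balanced. By Lemma~\ref{l:cell} and a dimension count, the $h_\omega$ on a cell span all balanced functions on that cell.

Let $\mathcal W_x$ be the vector space of families $w=(w_\sigma)$ that assign, to each allocation of the ports around $x$, a balanced function on the resulting cell. For neighbours $x,x'$ with common ports $z,z'$, and for $w\in\mathcal W_x$, $w'\in\mathcal W_{x'}$, let $\langle w,w'\rangle$ be the average of $w_\sigma w'_\sigma$ over the four allocations of $z,z'$. It is a function of $u$ and of the allocation of the other ports.

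\begin{lem}\label{l:bond}
Let $\mathbf 1_p$ indicate that $(u_x,u_z,u_{z'},u_{x'})$ equals a given nonconstant $p\in\{0,1\}^4$. There are finitely many pairs of linear maps $T_t:\mathcal W_x\to\mathcal W_x$ and $T'_t:\mathcal W_{x'}\to\mathcal W_{x'}$ such that for all $w,w'$,
\[\mathbf 1_p\,\langle w,w'\rangle=\sum_t\langle T_tw,T'_tw'\rangle.\]
\end{lem}

\begin{proof}
Fix one allocation of $z,z'$, and write $w,w'$ for the corresponding components. It suffices to express $\mathbf 1_pww'$ as a sum of products of two balanced functions, linear in $w$ and $w'$ respectively, where each product may use a new allocation of $z,z'$. The maps place these factors in the component of the new allocation and put zero in the other three components.

Let $\bar w,\bar w'$ be obtained by freezing $u_z,u_{z'}$ at their values in $p$. Write $[xz]$ for the indicator that $u_x,u_z$ agree with $p$, and similarly for other lists of variables. A function that vanishes at both constant vectors is balanced.

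Suppose that the ports can be named so that $p_z\ne p_x$ and $p_{z'}\ne p_{x'}$. Then
\[\mathbf 1_pww'=\big([xz]\,\bar w\big)\big([z'x']\,\bar w'\big)\]
is of the required form.

Otherwise, we can name the cubes and ports so that $p_z\ne p_x$, $p_{z'}=p_{x'}$, and whichever of $z,z'$ are allocated to $x'$ have value $p_{x'}$. Indeed, if the two marked sites disagree, both ports agree with the same one, and we call its cube $x'$. If the marked sites agree, exactly one port differs from them; we call it $z$ and its owner $x$.

Let $w^\circ$ be obtained from $w'$ by substituting the variable $u_{x'}$ for $u_z$ and $u_{z'}$. It is balanced, and it equals $w'$ on the pattern $p$. Hence
\[\mathbf 1_pww'=\big([xzz']\,\bar w\big)\,w^\circ-\big([xz]\,\bar w\big)\big([z'](1-[x'])\,w^\circ\big).\]
Every factor other than the first $w^\circ$ vanishes at both constant vectors.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{p:flow})]
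We choose $N$ first, then $\eta$, then $a$ and finally $\varepsilon$. The conditions on $N$ and $\eta$ arise only in part~(iii). There are finitely many shapes of cell, so no choice depends on $\Lambda$.

Define $w_x\in\mathcal W_x$ by $w_{x,\sigma}=\sum_\omega\nu_D(\omega)h_\omega$, where $D$ is the cell of $x$ under $\sigma$. The mean of $h_\omega$ under the reference law is
\[h_*=\E_\sigma\prod_xw_{x,\sigma}.\]
Note that $|\delta|\le\varepsilon$, because $\delta$ is the average of $\psi$. Put $q'=q\mathrm{e}^{\delta/N^d}$. We construct $Q_\psi$ so that under seeding probability $1-q'$,
\begin{equation}\label{e:target}
\P(S\text{ is white})=q^{|S|}h_*(S)\exp\Big(\sum_x\psi_xu_x\Big).
\end{equation}

The right-hand side divided by $(q')^{|S|}$ is $h_*\prod_xF_x\prod_eF_e$, where
\begin{align*}
F_x&=\exp\Big(\delta N^{-d}\sum_v|v|\,(u_x-u_v)\Big),\\
F_e&=\exp\Big(2\delta N^{-d}(2u_x-u_z-u_{z'})+\phi(x,x')(u_x-u_{x'})\Big).
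\end{align*}
Here $v$ ranges over the contracted vertices of cube $x$ other than ports shared with another cube of $V$. The index $e=(x,x')$ ranges over neighbouring pairs, ordered so that their ports $z,z'$ lie in cube $x$. Every factor is $1+\mathcal O(\varepsilon)$ and equals $1$ at both constant vectors. In particular, $F_xw_x\in\mathcal W_x$.

Expand $F_e-1$ in nonconstant patterns and apply Lemma~\ref{l:bond}. This gives
\[(F_e-1)\langle w,w'\rangle=\frac1k\sum_{t=1}^kc_t\langle T_tw,T'_tw'\rangle,\qquad c_t=\mathcal O(\varepsilon),\]
with fixed $k$ and fixed maps. Let $t$ be uniform in $\{1,\dots,k\}$, and let $\xi$ be an independent fair sign. The terms linear in $\xi$ have mean zero, so
\[F_e\langle w,w'\rangle=\E\Big\langle w+\xi|c_t|^{1/2}\,T_tw,\ \ w'+\xi\operatorname{sgn}(c_t)|c_t|^{1/2}\,T'_tw'\Big\rangle.\]
Apply this identity to one pair $e$ after another. Each family is modified at most $2d$ times. We conclude that
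\begin{equation}\label{e:mixture}
h_*\prod_xF_x\prod_eF_e=\E\,\E_\sigma\prod_x\widetilde w_{x,\sigma}
\end{equation}
for random $\widetilde w_x\in\mathcal W_x$ that satisfy $\widetilde w_x=w_x+\mathcal O(\sqrt\varepsilon)$ uniformly.

Let $h'_\omega$ be $h_\omega$ with $q'$ in place of $q$. The linear map $\nu\mapsto\sum_\omega\nu(\omega)h'_\omega$ into the balanced functions on a cell is continuous in $q'$ and surjective at $q'=q$. Moreover, $\nu_D$ is strictly positive. For small $\varepsilon$, we can therefore write
\[\widetilde w_{x,\sigma}=\sum_\omega\widetilde\nu(\omega)h'_\omega\qquad\text{with}\qquad(1-\eta)\nu_D\le\widetilde\nu\le(1+\eta)\nu_D.\]
Substitution turns \eqref{e:mixture} into a nonnegative combination of the $h'_\omega$ on $V$. Evaluation at $S=\emptyset$ shows that the coefficients sum to one. They define $Q_\psi$, and \eqref{e:target} holds.

(i) Under $\nu_D$, every colouring of the contracted cell has positive probability. For $a<1$ close to $1$, the function $q^{|S|}w_{x,\sigma}(S)a^{-u_x}$ is thus still the avoidance function of a probability law. Taking products and averaging, $q^{|S|}h_*(S)\prod_xa^{-u_x}$ is the avoidance function of a random colouring $Y^*$ of $V$, whose law does not depend on $\psi$. Take an independent sample from $B_\psi$, and blacken $o_x$ in $Y^*$ whenever $x$ is black in that sample. The result satisfies~\eqref{e:target}.

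(ii) Sites in hubs and ports are never isolated. For any other site $v$, the value $h_\omega(V\setminus\{v\})$ is $1$ if $v$ is isolated and $q$ otherwise. If $\delta=0$, then $q'=q$ and $\sum_x\psi_x=0$, so \eqref{e:target} gives
\begin{equation}\label{e:isolated}
q+\lambda\,Q_\psi(v\text{ is isolated})=h_*(V\setminus\{v\})\times\begin{cases}\mathrm{e}^{-\psi_x}&\text{if }v=o_x,\\1&\text{if $v$ is not marked.}\end{cases}
\end{equation}
Under the reference law, the probability that $o_x$ is isolated depends on neither $x$ nor $\Lambda$. The claim follows with $c_0=h_*(V\setminus\{o_x\})/\lambda$.

(iii) By construction, $Q_\psi$ is a mixture of laws in which the allocation is fixed and the edges between cells are closed. In each of these, the law of a cell is within $\mathcal O(\eta)$ in total variation of the marginal of $Q_*$ with the hub and port edges forced open. A cell has at most $N^d+4d\le K$ sites, which bounds the cluster sizes.

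After the random shift, a fixed finite window lies in one core and misses the hub with probability $1-\mathcal O(1/N)$. Hence the tiled law, which is stationary, lies in $\mathcal U$ for large $N$ and small $\eta$.

Finally, at most $M+8d$ sites of a cell are incident to forced edges. Treating separately the clusters that contain these sites, we bound the mean cluster size of the tiled law by
\[(1+4dN^{-d})\chi(Q_*)+(M+8d)^2N^{-d}\,\E_{Q_*}\big[\min\{|C(0)|,2N^d\}^2\big]+\mathcal O(\eta N^d).\]
The middle term tends to zero as $N\to\infty$, by dominated convergence. The sum is less than $\chi$ if we choose $N$ large and then $\eta$ small.
\end{proof}

\section{Hiding the total seeding on all scales}\label{s:hide}

It remains to prove Proposition~\ref{p:hide}. We write $\psi(S)=\sum_{i\in S}\psi_i$. The measure $\E B_\psi$ depends linearly on the moments $\E\,\mathrm{e}^{\psi(S)}$, so these are what we must control. We first build a scheme of fixed size and then combine schemes recursively.

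We need an elementary fact about flows:
\begin{equation}\label{e:div}
\begin{gathered}
\text{if $F$ has sum zero on a cube of side $R$, then}\\
F=\dv\phi\text{ for a flow with }\|\phi\|_\infty\le2R\|F\|_\infty.
\end{gathered}
\end{equation}
To see this, let $F_i$ be the average of $F$ over the first $i$ coordinates. Then $F_{i-1}-F_i$ sums to zero on every line in direction $i$, and its partial sums define the flow in that direction.

We also use a representation theorem for positive polynomials.

\begin{thm}[Handelman \cite{Handelman}]\label{th:H}
Let $l_0,\dots,l_k$ be affine functions on a Euclidean space such that $\{l_0\ge0,\dots,l_k\ge0\}$ is compact with nonempty interior. Every polynomial that is strictly positive on this set is a polynomial in $l_0,\dots,l_k$ with nonnegative coefficients.
\end{thm}

\begin{lem}\label{l:base}
For any $W$ and $m$, there are schemes of arbitrarily large side with range $W$, cost $\varepsilon/2$, secrecy $m$ and positive bias.
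\end{lem}

\begin{proof}
We may increase $W$ to an integer with $2/(\mathrm{e}^W-1)\le\mathrm{e}^{-m}$. Let $X_c(t)=1-t+\mathrm{e}^ct$. Let $\mathcal C_\Psi$ consist of the nonzero nonnegative combinations of finite products $\prod_iX_{c_i}$ with $|c_i|\le\varepsilon/4$ and $\sum_ic_i=\Psi$. Then $\mathcal C_\Psi\mathcal C_{\Psi'}\subset\mathcal C_{\Psi+\Psi'}$. With $c=\varepsilon/8$, the following polynomials belong to $\mathcal C_0$:
\[g_0=1,\qquad g_1=X_cX_{-c},\qquad g_2=X_{2c}X_{-c}^2,\qquad g_3=X_{-2c}X_c^2.\]
Put $g=g_0+g_1+g_2+g_3$. The set $\{g_1\ge0\}$ is a compact interval containing $[0,1]$.

\emph{Claim.} If a polynomial $F$ satisfies $F(0)=F(1)$ and is positive on $\{g_1\ge0\}$, then $g^jF\in\mathcal C_0$ for some $j$.

Let $y(t)=(1,t(1-t),t^2(1-t))$. Removing leading terms successively shows that $F(t)=\Phi(y(t))$ for a homogeneous polynomial $\Phi$. Likewise, $g_i(t)=l_i(y(t))$ for linear forms $l_i$ on $\mathbb{R}^3$, with $l_0(y)=y_0$. The forms $l_0,l_1,l_2$ are independent. Hence
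\[\mathcal P:=\Big\{y\in\mathbb{R}^3:\ l_0(y),\dots,l_3(y)\ge0,\ \sum_il_i(y)=1\Big\}\]
is a compact polygon, and $y(0)/4$ lies in its relative interior.

The cubic $E(y)=y_1^3-y_0y_2(y_1-y_2)$ vanishes at every $y(t)$. Conversely, let $y\in\mathcal P$ and $E(y)=0$. If $y_0=0$, then $y_1=0$ and $y_2\ne0$. Since $g_2$ and $g_3$ have leading coefficients of opposite signs, one of $l_2(y),l_3(y)$ would be negative. Thus $y_0>0$. It follows that $y=y_0\,y(t)$, with $t=y_2/y_1$ if $y_1\ne0$ and $t=0$ otherwise. Here $g_1(t)\ge0$, so $\Phi(y)>0$.

By compactness, $\Phi+CE^2>0$ on $\mathcal P$ for a large constant $C$. Apply Theorem~\ref{th:H} in the plane $\sum_il_i=1$, substitute $y(t)/g(t)$ and clear denominators. This proves the claim.

For integers $|\Psi|\le W$ and $\beta=\pm1$, define
\[G_{\Psi,\beta}(t)=(1-t)^2+\mathrm{e}^\Psi\big(t^2+\beta\mathrm{e}^{-W}t(1-t)\big).\]
This is a positive definite quadratic form in $(1-t,t)$, so it is positive on $\mathbb{R}$. For a large integer $h$, the claim applies to $F=G_{\Psi,\beta}X_{-\Psi/h}^h$. Multiplying its conclusion by $X_{\Psi/h}^h$, we find $Z_{\Psi,\beta}\in\mathcal C_0$ with $Z_{\Psi,\beta}G_{\Psi,\beta}\in\mathcal C_\Psi$. Let $Z$ be the product of these finitely many multipliers, normalised by $Z(0)=Z(1)=1$. Then $ZG_{\Psi,\beta}\in\mathcal C_\Psi$ for all $(\Psi,\beta)$.

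Pad all products with factors $X_0=1$ to a common length $k=b^d\ge\deg Z+2$, and order the factors randomly. The coefficients in each combination sum to one, as is seen at $t=0$. We obtain exchangeable random variables $\psi_1,\dots,\psi_k\in[-\varepsilon/4,\varepsilon/4]$ with sum $\Psi$ and
\[Z(t)G_{\Psi,\beta}(t)=\E\prod_iX_{\psi_i}(t)=\sum_St^{|S|}(1-t)^{k-|S|}\,\E\,\mathrm{e}^{\psi(S)}.\]
By comparing coefficients, each moment has the form $A_S+\mathrm{e}^\Psi D_{S,\beta}$, with $A_S$ independent of $(\Psi,\beta)$ and $D_{S,\beta}$ independent of $\Psi$. The logarithmic derivative at $t=1$ gives
\[\E\sum_i(1-\mathrm{e}^{-\psi_i})=Z'(1)+2-\beta\mathrm{e}^{-W}.\]

Divide a cube of side $bs$ into $k$ subcubes of side $s$. Place $\psi_i$ at a fixed site of the $i$th subcube, and put zero elsewhere. Then (S3) holds with positive bias, and the decomposition in (S2) holds. Comparing the probability laws at $\Psi=W$ and $\Psi=0$ gives $\|P_\pm\|\le2/(\mathrm{e}^W-1)$.

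For (S1), spread each $\psi_i$ uniformly over its subcube along simple paths. This takes a flow of size at most $\varepsilon/4$. What remains after subtracting $\Psi/(bs)^d$ has sum zero and is bounded by $\varepsilon/(2s^d)$. By~\eqref{e:div}, the cost is at most $\varepsilon/4+\varepsilon b/s^{d-1}$. This is at most $\varepsilon/2$ for large $s$, since $d\ge2$.
\end{proof}

The next lemma splits $(\Psi,\beta)$ into $k$ shares. The moments that involve at most $k-j$ shares reveal nothing about it.

\begin{lem}\label{l:share}
Let $k\ge2$ be even, let $1\le j\le k$, and let $\gamma\ge3k$ be an integer. Put $\Gamma(s)=4\gamma\min\{s,k-s\}$ and
\[A(s)=\mathrm{e}^{\Gamma(s)-\gamma(s-k+j)_+},\qquad D(s)=\mathrm{e}^{\Gamma(s)-\gamma(k-s)}\,\mathbf 1\{s>k-j\}.\]
For each integer $|\Psi|\le j\gamma$ and sign $\beta$, there are random integers $\Psi_1,\dots,\Psi_k$ and signs $\beta_1,\dots,\beta_k$ with the following properties.
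\begin{enumerate}
\item[(a)] $|\Psi_i|\le33\gamma$ and $\sum_i\Psi_i=\Psi$.
\item[(b)] The signs have law $\pi_\beta(v)=(1-2^{-k})\mathbf 1\{v\equiv\beta\}+4^{-k}$ on $\{\pm1\}^k$.
\item[(c)] For every $v\in\{\pm1\}^k$ and every $S\subset\{1,\dots,k\}$ with $0<|S|<k$,
\[\E\Big[\mathrm{e}^{\sum_{i\in S}\Psi_i}\,\mathbf 1\{(\beta_i)_i=v\}\Big]=2^{-k}\big(A(|S|)+\mathrm{e}^\Psi D(|S|)\big).\]
\end{enumerate}
\end{lem}

\begin{proof}
Draw the signs from $\pi_\beta$ and condition on their value $v$. Set $\rho=2^{-k}/\pi_\beta(v)\in[2^{-k},2^k]$. We need a law on vectors satisfying (a) whose moment at each $S$ is $H(|S|)$, where
\[H(0)=1,\qquad H(k)=\mathrm{e}^\Psi,\qquad H(s)=\rho\big(A(s)+\mathrm{e}^\Psi D(s)\big)\quad\text{for }0<s<k.\]
For $0\le s\le k$,
\[\log H(s)=\Gamma(s)+\max\{-\gamma(s-k+j)_+,\ \Psi-\gamma(k-s)\}+\zeta(s),\]
where $\zeta(s)\in\{0\}\cup[\log\rho,\log(2\rho)]$. This set has diameter at most $(k+1)\log2\le\gamma$. The maximum is $\gamma$-Lipschitz in $s$, and $|\Psi|/k\le\gamma$. Therefore
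\[G(s):=\log H(s)-\Psi s/k\]
vanishes at $0$ and $k$, has increments in $[\gamma,7\gamma]$ up to $k/2$, and has increments in $[-7\gamma,-\gamma]$ afterwards.

For $S\subset\{1,\dots,k\}$, let $z^S=32\gamma(\mathbf 1_S-|S|/k)\in\mathbb{R}^k$. We claim that for distinct proper subsets $S,T$,
\begin{equation}\label{e:peak}
z^S(S)-z^S(T)\ge G(|S|)-G(|T|)+\gamma.
\end{equation}
If $S=\emptyset$, this says $G(|T|)\ge\gamma$, which is true. For $0<s=|S|<k$, we prove it for all $T\ne S$, including the whole set. The left-hand side is
\[32\gamma\Big(\big(1-\tfrac sk\big)|S\setminus T|+\tfrac sk|T\setminus S|\Big).\]
By taking complements and reflecting $G$, we may assume $s\le k/2$. If $s\ge k/4$, the left-hand side is at least $8\gamma|S\triangle T|$, which suffices. If $s<k/4$, there are three cases.
\begin{itemize}
\item For $|T|\le s$, the left-hand side is at least $8\gamma\max\{1,s-|T|\}$, which suffices.
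\item For $s<|T|\le k/2$, the right-hand side is nonpositive.
\item For $|T|>k/2$, the left-hand side is at least $8\gamma s\ge G(s)+\gamma$, and $G(|T|)\ge0$.
\end{itemize}
This proves~\eqref{e:peak}.

Round each coordinate of $z^S+\Psi/k$ up or down to obtain an integer vector $\hat z^S$ with sum $\Psi$. It satisfies (a). Consider the matrix, indexed by proper subsets,
\[\mathcal M_{TS}=\mathrm{e}^{\hat z^S(T)-\hat z^S(S)}\,H(|S|)/H(|T|).\]
Its diagonal entries equal one. Rounding changes the exponent by at most $k$, so by~\eqref{e:peak} the other entries are at most $\mathrm{e}^{k-\gamma}\le\mathrm{e}^{-2k}$. Their sum in any row is less than $1/3$. Hence $\mathcal Mc=\mathbf 1$ has a solution with all $c_S\in[1/2,3/2]$.

Give $\hat z^S$ the weight $c_SH(|S|)\mathrm{e}^{-\hat z^S(S)}$. The moment at every proper subset $T$ is then $H(|T|)$. In particular, $T=\emptyset$ shows that the weights form a probability law.
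\end{proof}

\begin{lem}\label{l:step}
Let $k=b^d$, $j$ and $\gamma$ be as in Lemma~\ref{l:share}. Suppose that there is a scheme of side $r$, range $33\gamma$, cost $\kappa$, secrecy $m$ and bias $\theta$, and that $m':=(k-j)m-3\gamma k\ge0$. Then there is a scheme of side $br$, range $j\gamma$, cost $\kappa+132b\gamma/r^{d-1}$, secrecy $m'$ and bias $(1-2^{-k})\theta$.
\end{lem}

\begin{proof}
Draw the shares from Lemma~\ref{l:share}. Given them, run the old scheme independently in the $k$ subcubes, with input $(\Psi_i,\beta_i)$ in the $i$th. The function that equals $\Psi_i/r^d-\Psi/(br)^d$ on the $i$th subcube has sum zero and is bounded by $66\gamma/r^d$. So \eqref{e:div} gives (S1). Since $\E\beta_i=(1-2^{-k})\beta$, (S3) holds too.

Put $\bar P=(P_++P_-)/2$. Expanding $\E\bigotimes_i(P+\mathrm{e}^{\Psi_i}P_{\beta_i})$ by Lemma~\ref{l:share} gives
\[\E B_\psi=P^{\otimes k}+\sum_{0<|S|<k}\big(A(|S|)+\mathrm{e}^\Psi D(|S|)\big)\,\bar P^{S}\otimes P^{S^c}+\mathrm{e}^\Psi\sum_v\pi_\beta(v)\bigotimes_iP_{v_i}.\]
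This has the form required in (S2). We have $\|P\|\le2$, because $P+P_+$ is a probability law. Also $D\le\mathrm{e}^{2\gamma k}$, and $D(s)=0$ for $s\le k-j$. The coefficient of $\mathrm{e}^\Psi$ therefore has norm at most
\[\mathrm{e}^{2\gamma k}\sum_{|S|>k-j}\mathrm{e}^{-m|S|}\,2^{k-|S|}\le3^k\mathrm{e}^{2\gamma k-(k-j)m}\le\mathrm{e}^{-m'}.\qedhere\]
\end{proof}

Each step loses a fraction $j/k$ of the secrecy per site. To keep the exponent of volume order, these losses must be summable. We therefore use large ratios $b$ at the intermediate scales. The ratios at the bottom and the top are kept bounded, to control the cost.

\begin{proof}[Proof (Proposition~\ref{p:hide})]
Let $T\ge18$. For $0\le i<T$, choose $t_i\in\{9,10\}+\min\{i,T-1-i\}$, and put
\[b_i=4^{t_i},\qquad k_i=b_i^d,\qquad j_i=2^{-t_i}k_i,\qquad s_0=1,\qquad s_{i+1}=b_is_i.\]
For fixed $T$, the sum $\sum_it_i$ can take $T+1$ consecutive values. The least of them increases by $9+\lfloor T/2\rfloor\le T$ when $T$ increases by one. Thus $s_T$ can be any sufficiently large power of~$4$.

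Define
\[\gamma_i=\max\big\{3k_i,\ \lceil8^{i-T}s_i^{d-1}\rceil\big\}.\]
We have $k_{i+1}/k_i\le16^d\le8b_i^{d-1}$, and hence $\gamma_{i+1}\le8b_i^{d-1}\gamma_i$. Since $j_i\ge512b_i^{d-1}$,
\begin{equation}\label{e:ranges}
j_i\gamma_i\ge33\gamma_{i+1}\quad(i<T-1),\qquad j_{T-1}\gamma_{T-1}\ge s_T^{d-1}.
\end{equation}
Moreover,
\begin{equation}\label{e:sum}
\sum_{i<T}\frac{b_i\gamma_i}{s_i^{d-1}}\le\sum_{i<T}\frac{3b_i^{d+1}}{s_i}+\sum_{i<T}8^{i-T}\,4^{10+T-i}\le C_d,
\end{equation}
where $C_d$ depends only on $d$. To bound the first sum on the right, note that consecutive $b_i$ differ by a factor of at most $16$. For $i>d$, the last $d+1$ factors of $s_i$ thus have product at least a constant times $b_i^{d+1}$, and each remaining factor is at least $2$. The terms with $i\le d$ are bounded.

By Lemma~\ref{l:base}, take a scheme of range $99\cdot4^{10d}\ge33\gamma_0$, cost $\varepsilon/2$, secrecy $m_0=6C_d+2$ and side $r_0\ge264C_d/\varepsilon$. Let $\theta_0>0$ be its bias. None of these choices depends on $T$.

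Apply Lemma~\ref{l:step} successively with $(k_i,j_i,\gamma_i)$. The ranges fit by~\eqref{e:ranges}. The secrecies satisfy
\[\frac{m_{i+1}}{s_{i+1}^d}=(1-2^{-t_i})\frac{m_i}{s_i^d}-\frac{3\gamma_i}{s_i^d}.\]
As $\sum_i2^{-t_i}<1/2$, inequality~\eqref{e:sum} gives $m_i/s_i^d\ge m_0/2-3C_d=1$ for all $i\le T$. In particular, every step is permitted. The final cost is at most $\varepsilon/2+132C_d/r_0^{d-1}\le\varepsilon$. The final bias is $\theta_0\prod_i(1-2^{-k_i})\ge\theta_0/2$.
\end{proof}

This completes the proofs of Theorems \ref{th:rate} and~\ref{th:local}.

\section{Consequences for digital PCR}\label{s:pcr}

In the application of~\cite{BM}, the vertices are wells on a chip, the colours are DNA species, and the open edges are leaks. Under Poisson loading, $-\log(1-\lambda)$ is the mean number of molecules per well. Suppose that the leaks are independent of the loading and that only their mean cluster size is controlled. By Theorem~\ref{th:rate}, one species then determines its concentration on a planar chip only to order $(\log n)^{-1/2}$.

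A second species restores the usual order $n^{-1/2}$, provided that it is loaded independently and passes through the same leaks. Its concentration need not be known. Moreover, \eqref{e:binom} holds for every edge law, with no condition on the clusters. One may choose a hole size $s$ from the image of the second species, form an exact binomial interval for $q^s$, and take $s$th roots. This gives a finite-sample confidence interval for the concentration without simulation.

Beck and M\'elyk\'uti propose the number of non-insulated wells as a measure of the quality of a chip. By Theorem~\ref{th:local}(b), no one-colour estimator of the corresponding fraction is consistent for all stationary edge laws with bounded clusters. This is an effect of infinite volume. On a finite graph with known $\lambda$, the observation that led to~\eqref{e:isolated} recovers each isolation probability from the law of the colours, by means of exponentially rare events.

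The obstruction disappears if $2^{n_c}$ exceeds the degree of the lattice, as it does for the three-colour device of~\cite{BM}. Let $\pi$ be the law of the vector of seeds at one vertex, and let $A_i$ be the set of colour vectors that occur at no neighbour of $i$. Then $A_i$ is nonempty. Given the edges, $\mathbf 1\{Y_i\in A_i\}/\pi(A_i)$ has mean $1$ if $i$ is isolated, and it is zero otherwise.

\section{Discussion and open problems}\label{s:disc}

The closest earlier work is~\cite{BM}. Bejan, Gibson and Zachary~\cite{BGZ} study inference on the edge probability from the vertex set or the size of one cluster. Both papers take the edges to be Bernoulli. Our results do not conflict with consistency inside such a parametric family. Subcritical Bernoulli percolation has finite mean cluster size \cite[Chapters 5 and~6]{Grimmett}, so it can serve as $Q_*$ in Theorem~\ref{th:local}. The theorem then shows that approximate agreement of the local edge statistics with this model does not secure a polynomial rate. The same applies to stationary versions of the Ising model for edges suggested in~\cite{BM}, whenever their mean cluster size is finite.

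In the divide and colour models of H\"aggstr\"om~\cite{Haggstrom} and of Steif and Tykesson~\cite{ST}, each block of a random partition is black with a probability that does not depend on its size. Different partition laws can give the same colour law~\cite{ST}, and Forsstr\"om and Steif~\cite{FS} study this through the associated linear operators. Section~\ref{s:span} shares that point of view. In those models, however, the colouring parameter is simply the density of black vertices, so the question answered by Theorem~\ref{th:rate} does not arise.

Several general ideas come from elsewhere. Once the holes are found, the two-colour estimator is the classical estimator from pooled tests~\cite{Thompson}. Lower bounds from two priors with matching moments are familiar in functional estimation \cite{LNS,CL}; the additional constraint here is that the random field must differ from a constant by the divergence of a bounded flow. Lemma~\ref{l:share} is modelled on threshold and ramp secret sharing \cite{Shamir,BlMe}, with a condition on moments in place of independence from the secret.

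The results have limitations. Our lower bounds concern a window of the process on the infinite lattice. Their constants are very small, and they give no useful numerical bound for a chip with $10^5$ wells. The hard laws are close to $Q_*$ locally but have long-range dependence, and neither of them need equal $Q_*$. We do not know whether one of the two laws in Theorem~\ref{th:local}(a) can be exactly Bernoulli, or what the one-colour rate becomes under a uniform mixing condition on the edges. It would also be interesting to know whether, on other graphs, the rate is given by the least boundary-to-volume ratio among sets of about $\log n$ vertices.

\end{document}
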